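# A short proof of the linear convergence of CQ algorithms under bounded linear regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Hu, Li and Yao obtained a convergence rate for the varying stepsize CQ algorithm in Hilbert spaces, for solvable split feasibility problems with the bounded linear regularity property. We give a short proof of their theorem for all three of their stepsize rules: bounded, dynamic and diminishing. The limit is identified in advance, as the projection of a weak cluster point onto the solution set, and the iteration is shown to contract eventually towards this one point. No recursion for the distance to the solution set and no Cauchy estimate are needed. For the bounded and dynamic rules, the proof yields Q-linear convergence of the iterates, even when the solution is not unique.

## 1 Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point of

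$$S:=\{x\in C:\ Ax\in Q\}. \tag{1.1}$$

We assume throughout that $S\neq\emptyset$. Byrne [3] proposed solving the SFP by the CQ algorithm, which uses only $A$, its adjoint $A^*$, and the metric projections $P_C$ and $P_Q$. With varying stepsizes it reads as follows.

**Algorithm 1.1.** Start from any $x_0\in H_1$. For $n=0,1,\dots$, compute the residual $u_n:=Ax_n-P_Q(Ax_n)$, select $\beta_n\ge0$, and put

$$x_{n+1}:=P_C(x_n-\beta_nA^*u_n).$$

Byrne's stepsize is constant. To avoid computing $\|A\|$, López et al. [8] used the dynamic stepsize

$$\beta_n:=\begin{cases}\rho_n\,\dfrac{\|u_n\|^2}{\|A^*u_n\|^2},&u_n\neq0,\\[2mm] 0,&u_n=0,\end{cases}\qquad \rho_n\in(0,2), \tag{1.2}$$

which is of the type introduced by Polyak [10]. The denominator is nonzero by (2.5) below.

Wang, Hu, Li and Yao [11, Theorem 2.3] proved that, under bounded linear regularity and any of three stepsize rules, the error decays exponentially in $\beta_1+\dots+\beta_n$. Their proof follows the classical scheme for Fejér monotone sequences; see [1, Theorem 2.16] and [2, Theorem 5.12]. One first estimates the distance from $x_n$ to $S$. One then uses that estimate to construct a limit, to place the limit in $S$, and to bound the error. The distance to the solution set plays the same intermediate role in the later analyses [4, 7, 9].

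The purpose of this note is to remove that intermediate stage. Before proving any convergence, we exhibit a solution $x^*$ that is at most twice as far from each late iterate as the nearest solution is. Along the iterates, the problem then behaves as if $x^*$ were its only solution, and one substitution into the usual one-step inequality gives a contraction towards $x^*$.

The geometric observation behind the choice of $x^*$ goes back to Gubin, Polyak and Raik [6]. Our contribution is to combine it with a projection onto $S$ and feed the resulting point back into the one-step inequality. This proves the whole theorem of [11] together with a stronger, step-by-step estimate.

Section 2 contains the theorem, its proof and a comparison with earlier arguments. Section 3 concludes.

## 2 A direct proof of the convergence rate

We write $\mathrm d_\Omega(x)$ for the distance from $x$ to a set $\Omega$, so that $\|u_n\|=\mathrm d_Q(Ax_n)$. A sequence converges *Q-linearly* to $x^*$ if there is $\theta<1$ with $\|x_{n+1}-x^*\|\le\theta\|x_n-x^*\|$ for all large $n$. This implies linear convergence in the usual sense of a geometric bound on the error.

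The only outside results we use are the following textbook facts; see [2, Chapters 2–4].

**Proposition 2.1.** *Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $y\in H$ and $z\in\Omega$. Then:*

(i) $\langle y-P_\Omega y,\ P_\Omega y-z\rangle\ge0$.

(ii) $\|P_\Omega y-z\|\le\|y-z\|$.

(iii) *Every bounded sequence in $H$ has a weakly convergent subsequence, and closed balls are weakly closed.*

Assertion (ii) applies to $\Omega=S$, since $S$ is nonempty, closed and convex. The regularity assumption is that of [11, Definition 2.2].

**Definition 2.2.** The SFP has the *bounded linear regularity property* if, for each closed ball $B$ centered at the origin and meeting $S$, there is $\gamma>0$ such that

$$\gamma\,\mathrm d_S(x)\le \mathrm d_Q(Ax)\quad\text{for all }x\in C\cap B. \tag{2.1}$$

The next statement is [11, Theorem 2.3], with estimate (2.3) added and with "linearly" strengthened to "Q-linearly".

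**Theorem 2.3.** *Let the SFP have the bounded linear regularity property, and let $\{x_n\}$ be produced by Algorithm 1.1 with stepsizes obeying one of the following rules:*

(a) $0<\liminf\beta_n\le\limsup\beta_n<2/\|A\|^2$;

(b) *$\beta_n$ is given by (1.2), and* $0<\liminf\rho_n\le\limsup\rho_n<2$;

(c) $\beta_n\to0$ *and* $\sum_n\beta_n=+\infty$.

*Then $\{x_n\}$ converges in norm to some $x^*\in S$, and there are $c\ge1$ and $q\in(0,1)$ such that*

$$\|x_n-x^*\|\le c\,q^{\sum_{k=1}^n\beta_k}\quad\text{for all }n. \tag{2.2}$$

*Moreover, there are $\delta>0$ and $N$ such that*

$$\|x_{n+1}-x^*\|^2\le(1-\delta\beta_n)\|x_n-x^*\|^2\quad\text{for all }n\ge N. \tag{2.3}$$

*Under (a) or (b), the convergence is Q-linear.*

*Proof.* If some iterate lies in $S$, the sequence is constant from then on and all the assertions are immediate. So assume that none does. For $n\ge1$ we have $x_n\in C$, hence $u_n\ne0$, and we may set

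$$\lambda_n:=\beta_n\frac{\|A^*u_n\|^2}{\|u_n\|^2}\le\|A\|^2\beta_n. \tag{2.4}$$

Under (b), $\lambda_n=\rho_n$. Thus (2.4) shows that $\limsup\lambda_n<2$ under all three rules, and that $\liminf\beta_n>0$ under (b) as well as (a). Fix $\varepsilon>0$ and $N\ge1$ such that $\lambda_n\le2-\varepsilon$ for $n\ge N$.

*The one-step inequality.* For $z\in S$, Proposition 2.1(i) gives

$$\langle A^*u_n,x_n-z\rangle=\|u_n\|^2+\langle u_n,P_Q(Ax_n)-Az\rangle\ge\|u_n\|^2. \tag{2.5}$$

Using Proposition 2.1(ii) and expanding the square, we obtain, for all $z\in S$ and $n\ge N$,

$$\|x_{n+1}-z\|^2\le\|x_n-z-\beta_nA^*u_n\|^2\le\|x_n-z\|^2-\varepsilon\beta_n\|u_n\|^2. \tag{2.6}$$

*The choice of $x^*$.* For $n\ge N$, let $B_n$ be the closed ball with center $P_Sx_n$ and radius $\mathrm d_S(x_n)$. By (2.6), $B_n$ contains $x_n$ and all later iterates. Hence the sequence is bounded and has a weak cluster point $w$, which lies in every $B_n$. Put

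$$x^*:=P_Sw.$$

The center of $B_n$ belongs to $S$, so $x^*\in B_n$ by Proposition 2.1(ii). Take $\gamma$ from (2.1) for a ball containing $B_N$. Since $x_n$ and $x^*$ both lie in $B_n$,

$$\|x_n-x^*\|\le2\,\mathrm d_S(x_n)\le\frac2\gamma\|u_n\|\quad\text{for all }n\ge N. \tag{2.7}$$

*The rate.* Substituting (2.7) into (2.6) with $z=x^*$ gives (2.3), with $\delta:=\varepsilon\gamma^2/4$. Since $x_n\ne x^*$, (2.3) forces $\delta\beta_n\le1$. Together with $1-t\le e^{-t}$, this yields, for $n\ge N$,

$$\frac{\|x_n-x^*\|^2}{\|x_N-x^*\|^2}\le\exp\Big(-\delta\sum_{k=N}^{n-1}\beta_k\Big)\le\exp\Big(1-\delta\sum_{k=N}^{n}\beta_k\Big).$$

So (2.2) holds with $q:=e^{-\delta/2}$ and $c$ large enough. Each rule has $\sum_n\beta_n=+\infty$, whence $x_n\to x^*$. Under (a) or (b) we have $\liminf\beta_n>0$, and (2.3) is Q-linear convergence. □

The first remark below concerns the constants, and the second concerns the index range in (2.2).

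**Remark 2.4.** The theorem does not prescribe $q$. The proof in [11] produces $q=e^{-\varepsilon\gamma^2/2}$, which is smaller than the value above, and this value can also be recovered. Taking $z=P_Sx_n$ in (2.6) and using (2.1) gives

$$\mathrm d_S^2(x_{n+1})\le(1-\varepsilon\gamma^2\beta_n)\,\mathrm d_S^2(x_n)\quad\text{for all }n\ge N.$$

Iterating as above and applying the first inequality of (2.7) gives (2.2) with the smaller $q$.

**Remark 2.5.** The sum in (2.2) includes $\beta_n$, although $x_n$ is computed from $\beta_0,\dots,\beta_{n-1}$ only. An upper bound on the stepsizes is therefore needed, and rule (b) does not assume one. The proof in [11] leaves this point implicit. Here it is supplied by the inequality $\delta\beta_n\le1$.

We finish by recording what is borrowed and what is saved.

**Remark 2.6.** The one-step inequality (2.6) is standard; compare [8] and [11, (2.10)]. The balls $B_n$, and the use of a point common to all of them, come from [6]. The estimate $\|x_n-x^*\|\le2\,\mathrm d_S(x_n)$ is classical when $x^*$ is already known to be the strong limit [1, Theorem 2.16]. A point satisfying it can also be extracted from the convergence of the sequence $\{P_Sx_n\}$ [2, Proposition 5.7].

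The simplification lies in what follows (2.6). The classical scheme, even in its most economical form, solves a recursion for $\mathrm d_S(x_n)$ and then has three further tasks:

1. to prove that the iterates converge, by a Cauchy estimate or through the balls $B_n$;
2. to deduce that the limit belongs to $S$;
3. to transfer the rate from $\mathrm d_S(x_n)$ to the error.

In the proof above, $x^*$ belongs to $S$ by definition, and the only recursion is (2.3), which concerns the error itself. Convergence and its rate are read off together. In exchange we use the weak compactness of balls, which the Cauchy version of the scheme avoids.

Among later works, Cegielski, Reich and Zalas [4] treat more general CQ-type methods through the regularity of Landweber operators. Their hypotheses for a linear rate imply bounded linear regularity [4, Remark 6.7]. Liu and Lourenço [7, Theorem 4.7] allow general error bounds and nonsummable decrease coefficients in finite dimensions, and they estimate the distance to the solution set. Luke, Teboulle and Thao [9, Theorem 3.11], in a Euclidean and possibly nonconvex setting, obtain a geometric error bound in general and Q-linear convergence when the fixed point is unique. These results cover situations that we do not consider. We have not seen the present argument in print, but its ingredients are classical, and the Q-linear conclusion may be known to specialists.

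## 3 Conclusion

For a solvable SFP with the bounded linear regularity property, the convergence theorem of [11] follows from two inequalities: the one-step inequality (2.6) and the error bound (2.7) at a single solution chosen in advance. Their combination is the contraction (2.3). It gives the rate (2.2) under each of the rules (a), (b) and (c), and Q-linear convergence of the iterates under (a) and (b).
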